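# Shared curvature survives training: a square-root law for universal adversarial perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moosavi-Dezfooli, Fawzi, Fawzi, Frossard and Soatto traced universal adversarial perturbations to a subspace along which the decision boundary is curved at most inputs. They assumed this subspace and observed it in experiments. We prove that such a subspace is forced. Take a deep network with arbitrary weights and add Gaussian noise of any fixed relative size to them; random initialization is a special case. Then allow any retraining that moves the weights by a small constant fraction of the norm of that noise. We assume fixed depth, widths proportional to the input dimension $d$, bounded norms, a non-sparse output layer and a smooth convex activation. One subspace of dimension about $d/2$ is then more positively curved than average, at every input and for all the retrained networks. Consequently, on any data distribution, targeted adversarial examples of relative size $\alpha$ at noisy inputs imply a universal perturbation of relative size $O(\sqrt\alpha)$. This law is sharp, and it extends to ReLU networks under a smaller amount of retraining. Shared normals, in contrast, can be removed by an update of rank two.

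## I. Introduction

A universal perturbation is a single small vector that changes the label of most inputs [1]. Two geometric causes were proposed in [2]. In the *flat* model, the normals to the decision boundary lie near a low-dimensional subspace. In the *curved* model, the boundary bends towards the data along a shared subspace. Experiments favoured the curved model, but the theorems take the shared geometry as a hypothesis. Why should a boundary bend in the same directions at unrelated inputs? Why does curvature matter more than normals? Can training suppress the curved subspace, as [2] suggests it should?

We study these questions for deep fully connected networks, with no model of the data or of the training algorithm. Inputs have norm at most $\sqrt d$. Our results are as follows.

- **Shared normals are fragile.** A rank-two update of a random network can remove them while adversarial examples remain (Theorem 1).
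- **Shared curvature persists.** Around a noisy copy of *any* bounded weights there is a ball of constant relative radius in which the networks share a curved subspace, at all inputs (Theorem 2). Weights with no such subspace have Gaussian measure at most $e^{-cd^2}$.
- **Adversarial examples imply universal ones.** If noisy inputs lie within distance $r\ge1$ of a class, one vector of norm $O\big(\sqrt{r\sqrt d}\big)$ sends almost all clean inputs to that class (Theorem 3 and Corollary 1). This is the geometric mean of the adversarial distance and the input norm, and it is optimal. For concentrated data, the bound $O(d^{1/4})$ holds with no hypothesis on $r$.
- **The law extends to rectifiers**, including ReLU and GELU, through a different attack (Theorem 4).

The reason is a count of dimensions. The correlation that produces shared curvature involves $d^2$ random weights and fails with probability $e^{-cd^2}$. The input, the biases and the output layer enter the Hessian through only $O(d)$ numbers, so one union bound covers all of them.

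Shared curvature was studied empirically in [2, 3, 4]. Input-dependent adversarial examples are known for random networks [5, 6, 7, 8, 9], and [6] notes that a fixed direction also works for random two-layer ReLU networks. Among trained networks, [10] treats input-dependent attacks on very wide two-layer networks whose weights move by a vanishing relative amount. Universal directions are obtained in [11, 12] for two-layer networks on nearly orthogonal points or clusters. The results of [13, 14] require data in a linear subspace, and concentration of measure gives input-dependent attacks on any classifier [15]. To our knowledge, no earlier result derives shared curvature, or gives small universal perturbations for trained deep networks on general data. Our noise model follows smoothed analysis [16]. The proof of Theorem 4 uses Gaussian conditioning, as in [17, 8].

## II. Definitions and notations

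We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\tau(X)=\operatorname{tr}(X)/d$. The vector $\xi$ is standard Gaussian in $\mathbb R^d$.

A network with $m$ hidden layers and $L$ classes is given by
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f_i=\langle a_i,h_m\rangle+o_i .$$
Its label is $\hat k(x)=\arg\max_i f_i(x)$. Fix $K\ge1$, and let the widths $n_l$ lie in $[d/K,Kd]$. The network is **bounded** if
$$\|W_l\|\le K,\qquad \|b_l\|\le K\sqrt d,\qquad \|a_i\|\le K .$$

Class $k$ is **supported** by a set $T$ of units of layer $m$ if $|T|\ge d/K$ and
$$a_{kj}-a_{ij}\ge \frac1{K\sqrt d}\qquad(j\in T,\ i\ne k).$$
Thus a constant fraction of the units favour $k$. For Gaussian output weights of variance $1/d$ and large $K$, every class is supported with high probability. Given $k$, we put $F_i=f_k-f_i$.

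Fix $\epsilon\in(0,1]$ and arbitrary matrices $A_l$ with $\|A_l\|\le K$. Let the matrices $G_l$ have independent $N(0,1/d)$ entries, and set
$$W_l^0=A_l+\epsilon G_l,\qquad \operatorname{dist}(W)=\Big(\sum_l\|W_l-W_l^0\|_F^2\Big)^{1/2}.$$
The case $A=0$ is random initialization, but $A$ may also be an already trained network. Note that $\|G_l\|_F$ is of order $\sqrt d$. The networks and the data below may depend on $G$ in any way.

The activation is **smooth convex** if it is $C^2$ with $|\sigma(0)|\le K$, $0<\sigma'\le K$ and $0<\sigma''\le K$. An example is the softplus $\log(1+e^u)$. The **excess curvature** of a function $F$ along a subspace $\mathcal S$ is
$$\kappa_{\mathcal S}(F,x)=\frac{\operatorname{tr}\big(P_{\mathcal S}\nabla^2F(x)\big)}{\dim\mathcal S}-\frac{\operatorname{tr}\nabla^2F(x)}{d},$$
where $P_{\mathcal S}$ is the orthogonal projection. It is the mean second derivative along $\mathcal S$ minus the mean over all directions.

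Unless stated otherwise, the positive constants $c,C$ depend only on $m,L,K,\epsilon,\sigma$. They may change between occurrences, and $d$ is large.

## III. Shared normals can be removed

We begin with an example in which the flat mechanism is absent. It also gives the lower bound for the rest of the paper. The data are $x=\frac12(y\sqrt d,\xi')$, where the label $y$ is a uniform sign and $\xi'\sim N(0,I_{d-1})$. The two classes are at distance $\sqrt d$, so a very robust classifier exists.

**Theorem 1.** *Let $\sigma$ be the softplus, $m=1$, $L=2$, $K=5$, $n_1=d$ even, and $W_1^0=G_1$. Fix $\delta>0$ and let $C\le r\le c\sqrt d$, with constants depending on $\delta$. With probability tending to one, there is a bounded network with both classes supported and $\operatorname{rank}(W_1-G_1)\le2$ such that:*

1. *For each $t\in[0,1]$, with probability at least $1-\delta$, the point $x+t\xi$ is correctly classified and its distance to the decision boundary lies in $[cr,Cr]$.*
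2. *The unit direction $n(x)$ of a minimal adversarial perturbation satisfies $\mathbb E\|P_Vn(x)\|^2\le\delta+C\dim V/d$ for every subspace $V$.*
3. *No vector of norm at most $c\sqrt{r\sqrt d}$ changes more than a fraction $\delta$ of the labels.*

All proofs are in the appendix.

**Remark 1.** By part 2, a subspace that captures the normals has dimension of order $d$. The flat theorem of [2] then gives only a bound of order $r\sqrt d$, which exceeds the norm of the inputs. The next section shows that part 3 is attained up to a constant factor.

## IV. Shared curvature survives training

We now return to general depth and arbitrary $A$.

**Theorem 2.** *Let $\sigma$ be smooth convex. With probability at least $1-e^{-cd}$ over $G$, there are subspaces $\mathcal S_T\subset\mathbb R^d$ of dimension between $d/4$ and $3d/4$, one for each set $T$, with the following property. For every bounded network with $\operatorname{dist}(W)\le c\sqrt d$ and every class $k$ supported by $T$,*
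$$\kappa_{\mathcal S_T}(F_i,x)\ge\frac c{\sqrt d}\qquad\text{for all } i\ne k\text{ and all }\|x\|\le3\sqrt d. \tag{1}$$

Both orders are optimal. The weights $W=0$ lie within distance $C\sqrt d$ and have no curvature, and every bounded network satisfies $\|\nabla^2F_i\|_*\le C\sqrt d$.

**Remark 2.** Inequality (1) also holds for the curvature of the decision boundary. At a regular point of $\{F_i=0\}$, the second fundamental form seen from class $i$ is the tangential part of $\nabla^2F_i$ divided by $\|\nabla F_i\|\le C$. Taking the tangential part is a bounded change of rank at most two, which alters (1) by $O(1/d)$. Hence, wherever the curvature averaged over all directions is $o(d^{-1/2})$, its average over $\mathcal S_T$ is positive. This is the pattern measured in [2]: flat random sections and a positively curved subspace.

Since (1) holds on a whole ball, it can be integrated, and no local model of the boundary is needed.

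**Theorem 3.** *In the setting of Theorem 2, let $0<t\le1$, $\rho=t\sqrt d$ and $v=\rho\,P_{\mathcal S_T}\xi/\sqrt{\dim\mathcal S_T}$. For every $\|x\|\le\sqrt d$, with probability at least $1-Ce^{-c\rho^2}$ over $v$, we have $\|v\|\le2\rho$ and*
$$F_i(x+v)\ \ge\ \mathbb E F_i(x+t\xi)+\frac{c\rho^2}{\sqrt d}\qquad\text{for all } i\neq k. \tag{2}$$

At every input, a random vector of $\mathcal S_T$ therefore favours class $k$ more than white noise of the same size does.

**Corollary 1 (square-root law).** *In the same setting, let $\mu$ be any data distribution, let $0<\delta<1/2$ and $r>0$, and let*
$$C\Big(\sqrt{r\sqrt d}+\sqrt{\log(1/\delta)}\Big)\le\rho\le\sqrt d .$$
*Suppose that, for a fraction $1-\beta$ of the inputs, $\|x\|\le\sqrt d$ and $x+t\xi$ lies within distance $r$ of class $k$ with probability at least $1/2$. Then some $v\in\mathcal S_T$ with $\|v\|\le2\rho$ satisfies*
$$\mathbb P_{x\sim\mu}\big(\hat k(x+v)=k\big)\ge1-\beta-\delta .$$

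The network of Theorem 1 meets this hypothesis. Its smallest universal perturbation thus has norm $\Theta\big(\sqrt{r\sqrt d}\big)$ throughout the range $C\le r\le c\sqrt d$, although white noise as large as the input is harmless.

The distance $r$ is measured at noisy inputs. A network with small clean margins can avoid the conclusion only if its margins grow under white noise. For concentrated data, even that does not help.

**Corollary 2.** *In the setting of Theorem 2, suppose that all classes are supported. Let $\mu$ be a distribution on $\{\|x\|\le\sqrt d\}$ under which every $1$-Lipschitz function has variance at most $K$. If $d\ge C/\delta$, some vector of norm at most $C(d/\delta)^{1/4}$ sends a fraction $1-\delta$ of the inputs to a single class.*

**Remark 3.** The subspace is sampled using only $G$ and $T$. The attack needs no data, and it transfers among all networks in the ball for which $T$ supports $k$. Independent draws of $v$ are nearly orthogonal. This gives a mechanism for the diversity of universal perturbations, their dominant labels and their resistance to fine-tuning, all reported in [1].

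## V. Rectifier networks and training algorithms

A ReLU network has zero Hessian almost everywhere, so it needs a different argument. Call $\sigma$ a **rectifier** if it is $K$-Lipschitz, piecewise $C^1$, and $|\sigma(u)-\max(u,0)|\le K$. ReLU, GELU, SiLU and ELU are rectifiers. Writing $\sigma'$ for the right derivative, call an input $x$ **active** if
$$\sum_j\ \inf_{|u|\le1/K}\sigma'\big(z_{lj}(x)+u\big)\ge d/K\qquad\text{for all } l<m.$$
For ReLU, this says that each of these layers has at least $d/K$ units with value at least $1/K$.

**Theorem 4.** *Let $\sigma$ be a rectifier, fix $\delta>0$, and let the constants depend also on $\delta$. Let $C\log d\le\rho\le c\sqrt d$ and $t=\rho/\sqrt d$. With probability at least $1-e^{-cd}$ over $G$, there is a random vector $v$ for each $T$ with the following property. Take any bounded network with*
$$\operatorname{dist}(W)\le c\rho/\sqrt{\log(1/t)},$$
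*any class $k$ supported by $T$, and any active $x$ with $\|x\|\le\sqrt d$. Then $\|v\|\le3\rho$ and (2) hold with probability at least $1-\delta$.*

The attack looks like white noise to the first $m-1$ layers. In layer $m$ it drives a small random set of units across the bend of the activation. The proofs of Corollaries 1 and 2 use only (2) and the Lipschitz bound on the network, so they carry over to active inputs. For networks with $\operatorname{dist}(W)\le D$, the resulting norm is
$$O\Big(\sqrt{r\sqrt d}+D\sqrt{\log d}+\log d\Big),$$
provided this is at most $c\sqrt d$.

We next indicate how much training Theorem 2 permits. Call hidden weights $W$ with $\|W_l\|\le K$ **exceptional** if, for some $T$, no subspace of dimension in $[d/4,3d/4]$ satisfies (1) for all bounded networks with these weights and all classes supported by $T$.

**Corollary 3.** *Let $\sigma$ be smooth convex.*

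1. *Theorem 2 covers every bounded network obtained from $W^0$ by updates of rank at most $cd$.*
2. *It covers $N$ steps of gradient descent, projected onto the bounded networks and started at one with weights $W^0$, provided $\gamma N\mathcal L_0\le cd$. Here the loss is nonnegative with $\Lambda$-Lipschitz gradient, $\mathcal L_0$ is its initial value, and $\gamma\le1/\Lambda$ is the step size.*
3. *$W^0$ is exceptional with probability at most $e^{-cd^2}$. Suppose that a prior on networks has $W$-marginal at most twice the law of $W^0$, and reweight it by $\exp(-\sum_{j\le n}\ell_j)$ with losses $0\le\ell_j\le1$. The exceptional weights then have posterior mass at most $2e^{n-cd^2}$.*

With bounded initial loss and step size of order $1/d$, part 2 allows order $d^2$ steps. By part 3, such a posterior needs order $d^2$ samples to lose its shared curvature, whatever the data and labels.

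## VI. Conclusions

For the networks studied here, shared curvature follows from randomness in the weights. Shared normals can be removed at rank two, whereas removing shared curvature requires a change of constant relative size. Until then, the relative size of the smallest universal perturbation is at most of the order of the square root of the relative adversarial distance at noisy inputs.

As a rough comparison only, ImageNet classifiers have adversarial perturbations of relative size about $2\times10^{-3}$ [18]. The universal perturbations of [1] have relative size about $0.04$, which is close to the square root. Those networks are convolutional and lie outside our hypotheses. Our constants also deteriorate quickly with depth, and our mechanism does not explain transfer between independently initialized networks.

## Appendix A. Preliminaries

Matrices carry the Frobenius metric. We use the following standard facts [19, 20].

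- Let $Z$ be Gaussian with covariance at most $s^2I$. The Poincaré inequality states that $\operatorname{Var}\Psi(Z)\le s^2\mathbb E\|\nabla\Psi(Z)\|^2$. If $\Psi$ is $1$-Lipschitz, then $\mathbb P(|\Psi-\mathbb E\Psi|\ge u)\le2e^{-u^2/2s^2}$. The probability that $Z$ is at distance at least $u$ from a set of measure at least $1/2$ is at most $e^{-u^2/2s^2}$.
- A $1$-Lipschitz function of a uniform element of $SO(n)$ deviates from its mean by $u$ with probability at most $2e^{-cnu^2}$.
- The event $\Omega=\{\max_l\|G_l\|\le3\sqrt K\}$ has probability at least $1-me^{-d/2}$, and each moment of $\|G_l\|$ is bounded.
- A subset of a ball of radius $u$ in an $n$-dimensional normed space contains an $\eta$-net of size at most $(1+2u/\eta)^n$.

**Lemma 1.** *Let $\Psi(G)$ be $C$-Lipschitz on $\Omega$, with $|\Psi|\le Cd(1+\max_l\|G_l\|)^C$. For fixed $\eta>0$ and large $d$,*
$$\mathbb P\big(\Omega\cap\{|\Psi-\mathbb E\Psi|>\eta\sqrt d\}\big)\le2e^{-c\eta^2d^2}.$$

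*Proof.* Compose $\Psi$ with the nearest-point projection onto the convex set $\Omega$. The result is $C$-Lipschitz and equals $\Psi$ on $\Omega$. By Cauchy–Schwarz, its mean is $\mathbb E\Psi+o(1)$. Apply Gaussian concentration with $s^2=1/d$. ∎

For diagonal matrices $D_l$ with entries in $[-K,K]$, put
$$R=G_1^T\cdots G_{m-1}^T,\qquad M(D)=D_{m-1}W^0_{m-1}\cdots D_1W^0_1\,R .$$
Both equal $I_d$ when $m=1$. The next lemma shows that the single matrix $R$ correlates with the Jacobians of all activation patterns having positive mean slopes.

**Lemma 2.** *We have $\mathbb E\tau(M(D))=\prod_{l<m}\epsilon\tau(D_l)$. For fixed $\eta>0$ and large $d$, with probability at least $1-e^{-cd}$, the quantity $\tau(M(D))$ is within $\eta$ of this value for all $D$.*

*Proof.* Write $M_0=I$ and $M_l=D_l(A_l+\epsilon G_l)M_{l-1}G_l^T$. Since $\mathbb E\,G_lXG_l^T=\tau(X)I$ for fixed $X$, averaging $\tau(M_l)$ over $G_l$ gives $\epsilon\tau(D_l)\tau(M_{l-1})$. This proves the formula. On $\Omega$, the function $\sqrt d\,\tau(M(D))$ is $C$-Lipschitz in $G$, and $\tau(M(D))$ is $C$-Lipschitz in $D$ for the operator norm. Apply Lemma 1 on a net of $e^{O(d)}$ values of $D$. ∎

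**Lemma 3.** *Fix $B,\eta>0$ and let $d$ be large. Let $0\preceq\Sigma\preceq I_d$, and let $\mathcal H$ be a set of at most $e^{Bd}$ matrices of Frobenius norm at most $1$. Some orthogonal projection $P$ satisfies $|\langle H,P-\Sigma\rangle|\le\eta\sqrt d$ for all $H\in\mathcal H$.*

*Proof.* Split the ordered eigenvalues of $\Sigma$ into $q=\lceil32/\eta^2\rceil$ consecutive blocks of nearly equal size. Let $k_b$ be the integer part of the sum of block $b$. Within the span of the eigenvectors of this block, let $P_b$ project onto a uniformly random subspace of dimension $k_b$. Put $P=\sum_bP_b$.

The oscillations of the eigenvalues on the blocks sum to at most $1$, so
$$\|\mathbb EP-\Sigma\|_F^2\le4d/q+2q\le\eta^2d/4 .$$
Each $\langle H,P_b\rangle$ is a $2$-Lipschitz function of a uniform rotation of its block. It deviates from its mean by $\eta\sqrt d/(2q)$ with probability at most $2e^{-c\eta^2d^2/q^3}$. A union bound over $b$ and $H$ finishes the proof. ∎

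## Appendix B. Proof of Theorem 1

Put $\alpha=r/\sqrt d$ and $G=G_1$. Choose $a\in\{\pm d^{-1/2}\}^d$ with zero sum. Take zero biases, $a_1=-a_2=a/2$, and
$$W=(I-aa^T)G(I-e_1e_1^T)+2\alpha\,ae_1^T .$$
Both classes are supported, and $W-G$ has rank at most two. Let $w_j$ be the rows of $W(I-e_1e_1^T)$. With probability tending to one,
$$\|G\|\le3,\qquad \sum_j(\|w_j\|-1)^2\le C,\qquad \|W^T\operatorname{diag}(a)W\|_F\ge\tfrac12 .$$
The first bound gives $\|W\|\le5$ and $\|W-G\|_F\le C$. The second holds for the rows of $G$ by Chebyshev's inequality, and hence for the $w_j$. For the third, $\|G^T\operatorname{diag}(a)G\|_F$ has second moment at least $1-1/d$ and, by the Poincaré inequality, variance $o(1)$. Replacing $G$ by $W$ changes it by $O(d^{-1/2})$.

Write $\sigma(u)=u/2+\psi(u)$, where $\psi(u)=\log(2\cosh(u/2))$ is even. Since $a^TW=2\alpha e_1^T$, the function $F=f_1-f_2$ satisfies
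$$F(x)=\alpha x_1+\langle a,\psi(Wx)\rangle,\qquad \|\nabla F\|\le C,\qquad\|\nabla^2F\|\le C/\sqrt d .$$

**Part 1.** Fix $y$, and let $X=x+t\xi$ and $s^2=1/4+t^2$. Each $(WX)_j$ is Gaussian with mean $\pm\alpha$ and standard deviation $s_j$, where $\sum_j(s_j-s)^2\le C$. For any even $1$-Lipschitz function $\chi$ and $Z\sim N(0,1)$, it follows that
$$\sum_j\big(\mathbb E\chi((WX)_j)-\mathbb E\chi(\alpha+sZ)\big)^2\le C. \tag{3}$$
Taking $\chi=\psi$ and using $\sum_ja_j=0$ gives $\mathbb EF(X)=yr/2+O(1)$. Hence $r/4<yF(X)<r$, except with probability $2e^{-cr^2}$. This gives the correct label and the lower bound on the distance.

Taking $\chi=\psi''$ in (3) gives $\|\mathbb E\nabla^2F(X)\|_F\ge c$. For $i\ge2$, the variables $X_i/s$ are orthonormal, and integration by parts gives $\mathbb E[\nabla F(X)X_i/s]=s\,\mathbb E\nabla^2F(X)e_i$. By Bessel's inequality,
$$\mathbb E\|\nabla F(X)\|^2\ge s^2\big(\|\mathbb E\nabla^2F(X)\|_F^2-C/d\big)\ge c .$$
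As $\|\nabla F\|$ is $C/\sqrt d$-Lipschitz, $\|\nabla F(X)\|\ge c$ except with probability $e^{-cd}$. A step of length $Cr$ along $-y\nabla F(X)$ then changes the sign of $F$, because the Taylor remainder is $O(\alpha r)$.

**Parts 2 and 3.** Take $t=0$. Since $\psi'$ is odd and Lipschitz, $\|\mathbb E[\nabla F\mid y]\|\le C\alpha$. The Poincaré inequality gives $\operatorname{Cov}(\nabla F\mid y)\preceq CI/d$. Therefore
$$\mathbb E\|P_V\nabla F(x)\|^2\le C(\alpha^2+\dim V/d). \tag{4}$$
On the events of part 1, the gradient at a nearest boundary point differs from $\nabla F(x)$ by $O(\alpha)$, has norm at least $c$, and is parallel to $n(x)$. This proves part 2.

If $\|v\|^2\le cr\sqrt d$, the Taylor remainder of $F(x+v)$ is at most $r/8$. By (4) with $V=\mathbb Rv$,
$$\mathbb P\big(|\langle\nabla F(x),v\rangle|\ge r/8\big)\le C\|v\|^2/d\le C\alpha .$$
So $v$ changes at most a fraction $2e^{-cr^2}+C\alpha\le\delta$ of the labels. ∎

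## Appendix C. Proof of Theorem 2

**Step 1: the Hessians form a small family.** By the chain rule,
$$\nabla^2F_i(x)=H(W,\theta):=\sum_{l=1}^mJ_l^T\operatorname{diag}(u_l)J_l,\qquad J_l=W_lD_{l-1}W_{l-1}\cdots D_1W_1 .$$
Here $\theta=(D_1,\dots,D_{m-1},u_1,\dots,u_m)$, with
$$D_l=\operatorname{diag}\sigma'(z_l),\qquad u_{lj}=\sigma''(z_{lj})\,\partial F_i/\partial h_{lj}.$$
For a bounded network and $\|x\|\le3\sqrt d$, we have $\|z_l\|\le C\sqrt d$. All but $d/(2K)$ coordinates of $z_l$ therefore lie in a fixed compact interval, on which $\sigma'$ and $\sigma''$ are bounded below. If $T$ supports $k$, there are thus constants $c_0,C_0$ such that
$$0\preceq D_l\preceq KI,\qquad \tau(D_l)\ge c_0,\qquad \|u_l\|\le C_0,\qquad \sum_{j\in T}u_{mj}\ge c_0\sqrt d. \tag{5}$$

From now on, treat $\theta$ as a free parameter subject to (5). Let $\mathcal N_T$ be an $\eta$-net of this set, using the operator norm on each $D_l$ and the Euclidean norm on each $u_l$. It has at most $(C/\eta)^{Cd}$ elements and does not depend on $G$. The small constant $\eta$ is chosen last.

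For weights of bounded operator norm, $\|H\|_F\le C$, and hence $|\operatorname{tr}H|\le C\sqrt d$. If $\theta$ and $\theta'$ are at distance $e$, then
$$\|H(W,\theta)-H(W',\theta')\|_*\le C\|W-W'\|_F+Ce\sqrt d. \tag{6}$$
To see this, change one factor at a time. Use $\|XY\|_*\le\|X\|_F\|Y\|_F$, together with $\|\operatorname{diag}u\|_F=\|u\|$ and $\|\operatorname{diag}u\|_*\le\sqrt{Kd}\,\|u\|$.

**Step 2: one matrix correlates with the whole family.** Let $g_j$ and $w_j$ be the rows of $G_m$ and $W_m^0$, written as columns. Define
$$Q_T=R\sum_{p\in T}\big(g_pg_p^T-I/d\big)R^T .$$
Fix $\theta\in\mathcal N_T$, put $M=M(D)$, and average $\langle H(W^0,\theta),Q_T\rangle$ over $G_m$. The terms with $l<m$ vanish, since $Q_T$ has mean zero. The term $l=m$ is
$$\sum_ju_{mj}\sum_{p\in T}\Big[(w_j^TMg_p)^2-\|M^Tw_j\|^2/d\Big].$$
The bracket has mean zero for $p\ne j$. For $p=j$, the contributions of $A_m$ cancel. The identity
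$$\mathbb E(g_j^TMg_j)^2=d^{-2}\big[(\operatorname{tr}M)^2+\operatorname{tr}(M^2)+\|M\|_F^2\big]$$
then shows that the mean of the bracket is $\epsilon^2[\tau(M)^2+\tau(M^2)/d]$. By Jensen's inequality, Lemma 2 and (5),
$$\mathbb E\langle H(W^0,\theta),Q_T\rangle\ge\epsilon^2\big[(\epsilon c_0)^{2m-2}-C/d\big]c_0\sqrt d\ge2c_1\sqrt d,$$
where $c_1>0$ does not depend on $\eta$. Also $\mathbb E\operatorname{tr}Q_T=0$.

On $\Omega$, we have $\|Q_T\|\le C$, and $G\mapsto Q_T$ is $C$-Lipschitz. Moreover,
$$|\langle H,Q\rangle-\langle H',Q'\rangle|\le\|H-H'\|_*\|Q\|+\|H'\|_F\|Q-Q'\|_F .$$
By (6), the function $\langle H(W^0,\theta),Q_T\rangle$ is therefore $C$-Lipschitz on $\Omega$. So is $\operatorname{tr}Q_T/\sqrt d$. There are only $e^{O(d)}$ pairs $(T,\theta)$. By Lemma 1, with probability at least $1-e^{-cd}$, the event $\Omega$ holds and
$$\langle H(W^0,\theta),Q_T\rangle\ge c_1\sqrt d,\qquad|\tau(Q_T)|\le\eta\qquad\text{for all }T\text{ and }\theta\in\mathcal N_T .$$

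**Step 3: from the matrix to a subspace.** Choose a constant $C_2$ so that
$$\Sigma_T=\tfrac12I+C_2^{-1}\big(Q_T-\tau(Q_T)I\big)$$
lies between $0$ and $I$. Apply Lemma 3, after rescaling, to $I/\sqrt d$ and the matrices $H(W^0,\theta)$ with $\theta\in\mathcal N_T$. We obtain a projection $P$ with $|\tau(P)-1/2|\le\eta$ and
$$\langle H(W^0,\theta),P-\tau(P)I\rangle\ge(c_1/C_2-C\eta)\sqrt d\qquad(\theta\in\mathcal N_T).$$
By (6), the same bound holds with a larger $C$ for all $\theta$ satisfying (5) and all bounded weights with $\operatorname{dist}(W)\le\eta\sqrt d$. Choose $\eta$ small, let $\mathcal S_T$ be the range of $P$, and divide by $\operatorname{tr}P\le d$. This gives (1). ∎

## Appendix D. Proofs of Theorem 3 and Corollaries 1 and 2

Let $\Sigma_0=t^2I$, let $\Sigma_1$ be the covariance of $v$, and let $v_s\sim N(0,(1-s)\Sigma_0+s\Sigma_1)$. Each of these covariances has trace $\rho^2$ and norm at most $4t^2$. Hence $\|v_s\|\le2\rho$ except with probability $2e^{-d/8}$.

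The Hessian of $F_i$ is bounded on $\mathbb R^d$. Gaussian integration by parts and (1) give
$$\frac{d}{ds}\mathbb EF_i(x+v_s)=\tfrac12\,\mathbb E\langle\nabla^2F_i(x+v_s),\Sigma_1-\Sigma_0\rangle=\frac{\rho^2}2\,\mathbb E\,\kappa_{\mathcal S_T}(F_i,x+v_s)\ge\frac{c\rho^2}{\sqrt d}.$$
Integrate over $s\in[0,1]$. Since $F_i$ is $C$-Lipschitz, $F_i(x+v)$ falls below its mean by half of this gain with probability at most $2e^{-c\rho^2}$. A union bound over $i$ proves Theorem 3.

For Corollary 1, take an input that satisfies the hypothesis. Then $F_i(x+t\xi)\ge-Cr$ with probability at least $1/2$. Its variance is at most $Ct^2$, so its mean is at least $-C(r+t)$. The lower bound on $\rho$ makes the right side of (2) positive. Thus $\hat k(x+v)=k$ and $\|v\|\le2\rho$ with probability at least $1-\delta$. Averaging over $x$ and exchanging the order of integration yields a single $v$.

For Corollary 2, take $\rho=C'(d/\delta)^{1/4}$. The functions $\bar f_i(x)=\mathbb Ef_i(x+t\xi)$ are $C$-Lipschitz. Let $k$ maximize $\mathbb E_\mu\bar f_k$. By Chebyshev's inequality, $\min_i(\bar f_k-\bar f_i)\ge-C/\sqrt\delta$ outside a set of measure $\delta/2$. For large $C'$, the right side of (2) is positive on the remaining inputs, and we conclude as before. ∎

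## Appendix E. Proof of Theorem 4

Put $\ell=\log(1/t)$ and $\lambda_0=\frac12(\epsilon/2K)^{m-1}$. Let $\eta$ be a small constant, chosen last. The other constants in this proof do not depend on it. We may assume that
$$\eta^{-1}\log d\le t\sqrt d,\qquad t\le\eta,\qquad\operatorname{dist}(W)\le\eta t\sqrt{d/\ell}.$$
Condition on $G_1,\dots,G_{m-1}$ obeying the norm bounds of $\Omega$ and the conclusion of Lemma 2 with accuracy $\lambda_0/2$. Write $G=G_m$.

**The attack.** Let $B\ge1$ be a constant, fixed in Step 3. Choose a constant $c_2\le1/K$ with $9Kc_2\|R\|^2\le1$, and put
$$q=\lfloor c_2t^2d/B^2\rfloor,\qquad N=\lfloor|T|/q\rfloor,\qquad s=B^2q/d .$$
Choose $q$ disjoint blocks of size $N$ in $T$. Their union $T'$ has at least $d/(2K)$ elements. Independently in each block, give one uniformly chosen coordinate the value $\pm B$ with a uniform sign. Set all other coordinates to zero, and call the resulting vector $p$. Then
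$$\|p\|^2=sd,\qquad\mathbb Epp^T\preceq Ct^2I,$$
and both $s$ and $1/N$ are of order $t^2$. Define
$$v=RG^Tp+(t^2I-sRR^T)^{1/2}\xi .$$
On $\Omega$, we have $\|v\|\le3\rho$ except with probability $2e^{-d/2}$. For fixed $p$, the vector $G^Tp$ has law $N(0,sI)$. Thus $v$ is exactly $N(0,t^2I)$ when $G$ is also averaged.

**Model networks.** Given vectors $\beta=(\beta_1,\dots,\beta_m)$, put $\phi_0(w)=w$ and
$$\zeta_l(w)=W_l^0\phi_{l-1}(w)+\beta_l,\qquad\bar h_l=\mathbb E_\xi\,\sigma(\zeta_l(t\xi)),\qquad\phi_l=\sigma(\zeta_l)-\bar h_l .$$
On $\Omega$, each $\phi_l$ is $C$-Lipschitz and satisfies $\|\phi_l(w)\|\le C(\|w\|+t\sqrt d)$. For $l<m$, it does not depend on $G$.

Let each $\beta_l$ range over an $\eta t^2\sqrt d$-net of the ball of radius $C_1\sqrt d$, with $C_1$ fixed in Step 2. Let $a$ range over an $\eta t$-net of
$$\{a:\ \|a\|\le2K,\ \ a_j\ge1/(K\sqrt d)\text{ for }j\in T\}.$$
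There are at most $e^{Cd\ell}$ triples $(T,\beta,a)$.

**Step 1: fluctuations are small in every direction.** For $l<m$ and a unit vector $u$, consider $\|\langle u,\phi_l(v)\rangle\|_{L^2(p,\xi)}$ as a function of $G$. It is $Ct$-Lipschitz, because $\mathbb Epp^T\preceq Ct^2I$. Its mean square is $\operatorname{Var}\langle u,\phi_l(t\xi)\rangle\le Ct^2$.

Apply concentration and a union bound over the triples and a $1/2$-net of unit vectors. We obtain an event $E\subset\Omega$, of probability at least $1-e^{-cd}$, on which
$$\mathbb E_{p,\xi}\,\phi_l(v)\phi_l(v)^T\preceq Ct^2\ell\, I\qquad(l<m) \tag{7}$$
for all triples. By the Poincaré inequality, (7) also holds with $t\xi$ in place of $v$.

**Step 2: training acts as a change of biases.** Fix $G\in E$, a network, an input $x$ and a class $i\ne k$. Put $\bar h_0=x$, and choose $\beta_l$ successively as the net point nearest to $W_l\bar h_{l-1}+b_l$. By induction, these targets have norm at most $C_1\sqrt d$ for a constant $C_1$ independent of $B$. We have
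$$z_l(x+w)-\zeta_l(w)=W_l\big[h_{l-1}(x+w)-\phi_{l-1}(w)-\bar h_{l-1}\big]+(W_l-W_l^0)\phi_{l-1}(w)+\big[W_l\bar h_{l-1}+b_l-\beta_l\big].$$
The first bracket is zero for $l=1$, and equals $\sigma(z_{l-1})-\sigma(\zeta_{l-1})$ otherwise. Take $w=v$ or $w=t\xi$. By (7), the middle term has $L^2$ norm at most $Ct\sqrt\ell\operatorname{dist}(W)$. Induction gives
$$\|z_l(x+w)-\zeta_l(w)\|_{L^2}\le C\eta t^2\sqrt d. \tag{8}$$
Let $a$ be the net point nearest to $a_k-a_i$. Since $\|\phi_m(v)\|_{L^2}\le Ct\sqrt d$,
$$\big\|F_i(x+v)-\mathbb EF_i(x+t\xi)-\langle a,\phi_m(v)\rangle\big\|_{L^2}\le C\eta t^2\sqrt d. \tag{9}$$

Define $\lambda(\beta)=\mathbb E\,\tau(\nabla\phi_{m-1}(t\xi)R)$, where $\nabla$ denotes the Jacobian. We claim that $\lambda(\beta)\ge\lambda_0$ when $x$ is active. Almost surely,
$$\nabla\phi_{m-1}(t\xi)R=M(D),\qquad D_l=\operatorname{diag}\sigma'(\zeta_l(t\xi)).$$
The kinks of $\sigma$ do not affect this, since the gradient of a Lipschitz function vanishes almost everywhere on each level set.

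By (8), $\|\zeta_l(t\xi)-z_l(x)\|_{L^2}\le Ct\sqrt d$. Except with probability $Ct$, all these differences therefore have squared norm at most $td$. At most $K^2td$ coordinates per layer then move by more than $1/K$, so
$$\tau(D_l)\ge1/K-2K^3t\ge1/(2K).$$
Lemma 2 gives $\tau(M(D))\ge3\lambda_0/2$ on this event, and $|\tau(M(D))|\le C$ always. The claim follows for small $\eta$.

It remains to treat the triples with $\lambda=\lambda(\beta)\ge\lambda_0$. This condition does not involve $G$.

**Step 3: the gain on average over $G$.** Fix such a triple. Take a copy $G'$ of $G$ and a vector $y\sim N(0,sI)$, with $G',y,p,\xi$ independent. Realize $G$ as
$$G=G'+p\,(y-G'^Tp)^T/(sd).$$
This matrix has the correct law, is independent of $(p,\xi)$, and satisfies $G^Tp=y$. The vector $v$ is now independent of $(p,G')$. With $\phi=\phi_{m-1}(v)$,
$$\zeta_m(v)=\zeta'+\epsilon\,\frac{\langle y,\phi\rangle-\langle p,G'\phi\rangle}{sd}\,p,\qquad\zeta'=(A_m+\epsilon G')\phi+\beta_m,$$
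and $\zeta'$ is independent of $p$.

Integration by parts gives $\mathbb E\langle y,\phi\rangle=sd\lambda$. The Poincaré inequality in $(y,\xi)$ gives $\operatorname{Var}\langle y,\phi\rangle\le Ct^4d$. Also $\mathbb E\langle p,G'\phi\rangle^2=s\,\mathbb E\|\phi\|^2\le Ct^4d$. Hence
$$\|\zeta_m(v)-\zeta'-\epsilon\lambda p\|_{L^2}\le Ct .$$

The Poincaré inequality in $(v,G')$ gives $\operatorname{Var}\langle a,\sigma(\zeta')\rangle\le Ct^2$. The variable $\langle a,\bar h_m\rangle$ has the law of $\mathbb E[\langle a,\sigma(\zeta')\rangle\mid G']$, so it has the same mean and no larger variance. Consequently,
$$\|\langle a,\phi_m(v)\rangle-Z\|_{L^2}\le Ct,\qquad Z:=\langle a,\sigma(\zeta'+\epsilon\lambda p)-\sigma(\zeta')\rangle .$$
Given $\zeta'$, the blocks contribute independently to $Z$. Its conditional variance is therefore at most $C\sum_ja_j^2\,\mathbb Ep_j^2\le Ct^2$.

For $b\ge0$, a rectifier satisfies
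$$\tfrac12\big[\sigma(z+b)+\sigma(z-b)\big]-\sigma(z)\ge\tfrac12(b-|z|)-2K .$$
Fix $B$ so that $\epsilon\lambda_0B/2-2K\ge2K^2(KC_1+1)$. We have $\sum_{T'}a_j\ge\sqrt d/(2K^2)$, $\|a\|\le2K$ and $\|\beta_m\|\le C_1\sqrt d$. Hence
$$\mathbb E[Z\mid\zeta']\ge\frac1N\sum_{j\in T'}a_j\Big(\frac{\epsilon\lambda B-|\zeta_j'|}2-2K\Big)\ge\frac{\sqrt d-K\|\zeta'-\beta_m\|}N .$$
Finally, $\mathbb E\|\zeta'-\beta_m\|\le Ct\sqrt d$. The shortfall
$$Y(G)=\mathbb E_{p,\xi}\Big(\sqrt d/N-\langle a,\phi_m(v)\rangle\Big)_+$$
thus satisfies $\mathbb EY\le Ct+Ct^3\sqrt d\le C\eta t^2\sqrt d$.

**Step 4: all triples at once.** For $G,\tilde G\in E$, use the same $(p,\xi)$ and mark with a tilde the quantities built from $\tilde G$. Then
$$\zeta_m(v)-\tilde\zeta_m(\tilde v)=\epsilon(G-\tilde G)\phi_{m-1}(v)+\tilde W_m^0\big[\phi_{m-1}(v)-\phi_{m-1}(\tilde v)\big].$$
By (7) and $\mathbb Epp^T\preceq Ct^2I$, this has $L^2$ norm at most $Ct\sqrt\ell\,\|G-\tilde G\|_F$. The same bound holds for the change in $\bar h_m$. Thus $Y$ is $Ct\sqrt\ell$-Lipschitz on $E$.

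The set $E\cap\{Y\le4\mathbb EY\}$ has probability at least $1/2$. So $G$ lies within distance $C'\sqrt\ell$ of it, except with probability $e^{-C'^2d\ell/2}$. For large $C'$, a union bound shows that with probability at least $1-e^{-cd}$, the event $E$ holds and all the triples under consideration satisfy
$$Y(G)\le C\eta t^2\sqrt d+Ct\ell\le C\eta t^2\sqrt d .$$
Combine this with (9) and Markov's inequality. Except with probability $C\eta$ over $v$,
$$F_i(x+v)-\mathbb EF_i(x+t\xi)\ge\frac{\sqrt d}{2N}\ge\frac{c\rho^2}{\sqrt d}.$$
Take a union bound over $i$, and let $\eta$ be a small multiple of $\delta$. ∎

## Appendix F. Proof of Corollary 3

Part 1 follows from $\|X\|_F\le\sqrt{\operatorname{rank}X}\,\|X\|$.

For part 2, the parameters of bounded networks form a convex set. A projected gradient step of length $u$ therefore lowers the loss by at least $u^2/(2\gamma)$. Summing over the steps and applying Cauchy–Schwarz gives $\operatorname{dist}(W)^2\le2\gamma N\mathcal L_0$.

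For part 3, Theorem 2 shows that with probability at least $1/2$, the weights $W^0$ are at distance at least $c\sqrt d$ from all exceptional weights. The entries of $W^0$ have variance $\epsilon^2/d$. By Gaussian concentration, the closure of the exceptional set has probability at most $e^{-cd^2}$. The reweighting multiplies any probability by at most $e^n$, which gives the posterior bound. ∎
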